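# The large-sample effect of renormalization on Bayesian grammar induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet prior on the rule probabilities of a PCFG usually gives weight to non-tight grammars. Cohen and Johnson (2013) described three treatments of such grammars: excluding them, renormalizing them, and sending their missing mass to a sink. This paper asks whether the choice can change what is learned from an unlimited amount of data. We show that the first and third treatments give posteriors over parses that agree up to a constant factor on every corpus. Renormalization, however, can converge to the opposite bracketing, even under a uniform prior. We then study the complete grammar with $N$ nonterminals. When the language has a forbidden substring, renormalization lowers the regret on $n$ sentences from order $N^2\log n$ to order $N\log n$. For another class of sources, renormalization prunes all the extra nonterminals while the other two treatments prune none.

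## 1 Introduction

A probabilistic context-free grammar (PCFG) is *non-tight* if its derivations can run forever with positive probability. Maximum likelihood estimation never returns such a grammar (Chi and Geman, 1998). Bayesian estimation has to confront them, because they lie in the support of the usual priors.

Cohen and Johnson (2013) distinguished three ways of doing so. The *only-tight* approach conditions the prior on tightness. The *renormalization* approach divides the weight of each tree by the total weight of the finite trees. The *sink-element* approach treats non-termination as an outcome that is never observed, and is the one implemented by the samplers of Johnson et al. (2007). Cohen and Johnson found slightly different posteriors on a single sentence and no detectable difference in a grammar induction experiment. They suggested that the matter is confined to small corpora and strongly biased priors, since the posterior concentrates near the maximum likelihood estimate.

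In grammar induction, however, many grammars fit the data equally well, and the prior chooses among them however large the corpus is. So we ask: for a fixed grammar and prior, can the three approaches learn different things in the limit? We obtain four results.

1. The only-tight and sink-element posteriors over parses are always within a constant factor of each other (§4).
2. On a small grammar with a uniform prior, these two converge to a left-branching parse, and renormalization converges to a right-branching one (§5).
3. On the complete grammar with $N$ nonterminals, if the language has a forbidden substring, the coefficient of $\log n$ in the regret is linear in $N$ under renormalization and quadratic otherwise (§7).
4. Suppose that the data come from a $k$-nonterminal grammar that uses all its binary rules but only part of the learner's vocabulary. For every symmetric Dirichlet prior and all large $N$, the renormalized posterior makes frequent use of at most $k$ nonterminals. The other two make frequent use of all $N$ (§8).

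The last three results have a common cause. Ordinarily a nonterminal is switched off by suppressing the rules that introduce it. Under renormalization it can also be switched off by making it unlikely to terminate, and this may constrain far fewer rules.

The closest precedents for the first result are the theorem of Chi and Geman and a recent bound of Bottou and Viegas (2026). The latter shows that the smoothed relative-frequency grammar of $n$ trees loses mass $O(1/n)$. Both concern a point estimate, whereas we need the posterior probability of exact tightness.

The last two results belong to the study of overfitted latent-variable models, where the coefficient of $\log n$ is called the learning coefficient (Watanabe, 2009). Rousseau and Mengersen (2011) showed that the Dirichlet parameter decides whether extra mixture components are emptied or duplicated, and we borrow these two constructions. Van Havre et al. (2016) obtained emptying for HMMs, using asymmetric priors tuned to the number of states. Hosino et al. (2006) studied the elimination of redundant nonterminals under the variational approximation. Our results concern exact posteriors, and the prior is not tuned to $N$. As far as we know, pruning by non-termination has not been analyzed before.

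## 2 PCFGs and renormalization

Let $G=(T,V,S,R)$ be a grammar in Chomsky normal form, with terminals $T$, nonterminals $V$, start symbol $S$ and rules $R$. We assume that every nonterminal and every rule occurs in some parse tree, and write $N=|V|$. A parameter vector $\theta$ gives a distribution over the rules $R_A$ of each nonterminal $A$.

A finite tree $t$ with rule counts $f_r(t)$ has weight $\mu_\theta(t)=\prod_r\theta_r^{f_r(t)}$. Let $Z_A$ be the total weight of the finite trees with root $A$. The PCFG is *tight* if $Z_S=1$. For a vector $z$ indexed by nonterminals, put $z^{BC}=z_Bz_C$, and $z^a=1$ for $a\in T$. Inequalities between vectors are componentwise.

We use three standard facts. First, the vector $Z$ is the limit of the iterates, started at $0$, of the monotone map
$$F_\theta(z)_A=\sum_{A\to\beta\in R_A}\theta_{A\to\beta}\,z^\beta .$$
Hence
$$z\ge0\ \text{ and }\ F_\theta(z)\le z\quad\Longrightarrow\quad Z\le z. \tag{1}$$

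Second, let $M(\theta)_{AB}$ be the expected number of $B$-children of an $A$-node. This matrix is the Jacobian of $F_\theta$ at $\mathbf 1$. The PCFG is *subcritical* if $M$ has spectral radius less than 1, or equivalently if $Mv<v$ for some $v>0$. A subcritical PCFG is tight and has finite expected tree size, and the vector $v=\sum_{i\ge0}M^i\mathbf 1$ satisfies $Mv=v-\mathbf 1$.

Third, when all $\theta_r>0$, the probabilities
$$\theta^*_{A\to\beta}=\theta_{A\to\beta}\,Z^\beta/Z_A \tag{2}$$
define a tight PCFG with $\mu_{\theta^*}(t)=\mu_\theta(t)/Z_S$ for trees with root $S$ (Chi, 1999).

## 3 The three posteriors

Let $\Pi$ be a product of Dirichlet distributions, one for each nonterminal, with parameters $\alpha_r>0$. For a treebank $\mathbf t=(t_1,\dots,t_n)$, write $\mu_\theta(\mathbf t)=\prod_i\mu_\theta(t_i)$. The three marginal likelihoods are
$$
\begin{aligned}
\mathrm P_{\rm sink}(\mathbf t)&=\int\mu_\theta(\mathbf t)\,\Pi(d\theta),\\
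\mathrm P_{\rm tight}(\mathbf t)&=\int\mu_\theta(\mathbf t)\,\Pi(d\theta\mid\text{tight}),\\
\mathrm P_{\rm ren}(\mathbf t)&=\int\mu_\theta(\mathbf t)\,Z_S^{-n}\,\Pi(d\theta).
\end{aligned}
$$
In each case, the probability $\mathrm P(\mathbf w)$ of a corpus of strings is the sum of $\mathrm P(\mathbf t)$ over its parses. The posterior over those parses is $\mathrm P(\mathbf t\mid\mathbf w)=\mathrm P(\mathbf t)/\mathrm P(\mathbf w)$.

We write $\Pi(\cdot\mid\mathbf t)$ for the sink-element posterior over $\theta$, which is a product of Dirichlets with parameters $\alpha+f(\mathbf t)$. Constants, including those in $O(\cdot)$, may depend on anything except $n$ and the data.

## 4 The only-tight and sink-element approaches

We begin with a Bayesian counterpart of the theorem of Chi and Geman: no treebank can make tightness arbitrarily improbable.

**Proposition 1** *For every $G$ and $\alpha$ there is a $c>0$ such that $\Pi(\mathrm{tight}\mid\mathbf t)\ge c$ for every treebank $\mathbf t$, including the empty one. Consequently, for every corpus $\mathbf w$ and every parse $\mathbf t$ of it,*
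$$c\le\frac{\mathrm P_{\rm tight}(\mathbf w)}{\mathrm P_{\rm sink}(\mathbf w)}\le\frac1c,\qquad c\le\frac{\mathrm P_{\rm tight}(\mathbf t\mid\mathbf w)}{\mathrm P_{\rm sink}(\mathbf t\mid\mathbf w)}\le\frac1c .$$

**Proof:** Fix an auxiliary treebank whose rule counts satisfy $b_r>\alpha_r/2$ for all $r$. In particular $b_r\ge1$. Put $f=f(\mathbf t)$, $h=f+b$ and $h_A=\sum_{r\in R_A}h_r$. We first treat Dirichlet parameters $h$, and then change them to $f+\alpha$.

Let $\hat M$ be the matrix $M$ for the relative frequencies $h_r/h_A$. The combined treebank has $n'\ge1$ trees, and each node is a root or a child, so
$$h_B=n'\,[B=S]+\sum_Ah_A\hat M_{AB}.$$
Iterating gives $\sum_i(\hat M^i)_{SB}\le h_B$ for all $B$. Every nonterminal is reachable from $S$, so $\sum_i\hat M^i$ converges. Hence there is a $v>0$ with $\hat Mv=v-\mathbf 1$.

Let $Q$ be the law of independent variables $g_r\sim\mathrm{Gamma}(h_r,1)$, and obtain $\theta$ by normalizing them within each $R_A$. Put $v(BC)=v_B+v_C$ and $v(a)=0$. Then $(M(\theta)v)_A<v_A$ exactly when
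$$Y_A=\sum_{A\to\beta\in R_A}g_{A\to\beta}\,\bigl(v(\beta)-v_A\bigr)<0 .$$
The $Y_A$ are independent, with means $-h_A<0$. Each has a log-concave density, because all $h_r\ge1$. A real variable with a log-concave density is at most its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Therefore $Q(\text{tight})\ge e^{-N}$.

Let $Q'$ be the corresponding law with shapes $f+\alpha$, so that $Q'(\text{tight})=\Pi(\text{tight}\mid\mathbf t)$. By the Cauchy–Schwarz inequality,
$$Q(\text{tight})^2\le Q'(\text{tight})\int\Bigl(\frac{dQ}{dQ'}\Bigr)^2dQ'
=Q'(\text{tight})\prod_r\frac{\Gamma(f_r+\alpha_r)\,\Gamma(f_r+2b_r-\alpha_r)}{\Gamma(f_r+b_r)^2}.$$
Increasing $f_r$ by one multiplies its factor by $(f_r+\alpha_r)(f_r+2b_r-\alpha_r)/(f_r+b_r)^2\le1$. The product is thus largest at $f=0$, and we may take
$$c=e^{-2N}\prod_r\frac{\Gamma(b_r)^2}{\Gamma(\alpha_r)\,\Gamma(2b_r-\alpha_r)} .$$

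Finally, let $\tau$ be the average of $\Pi(\text{tight}\mid\mathbf t)$ under $\mathrm P_{\rm sink}(\mathbf t\mid\mathbf w)$. The two ratios in the statement equal $\tau/\Pi(\text{tight})$ and $\Pi(\text{tight}\mid\mathbf t)/\tau$. Their numerators and denominators all lie in $[c,1]$. ■

So a property of the parses has posterior probability tending to 1 under one of these two approaches exactly when it does under the other. The proposition also bounds the expected number of draws in Cohen and Johnson's rejection sampler by $1/c$, whatever the data.

## 5 A grammar on which the approaches disagree

Consider the following grammar, with all $\alpha_r=1$:
$$
\begin{aligned}
&S\to X\,C\mid A\,Y, &&X\to A\,B\mid a\mid b, &&Y\to B\,C\mid D\,A\mid D\,B\mid D\,C,\\
&D\to D\,D\mid d, &&A\to a,\quad B\to b, &&C\to c .
\end{aligned}
$$
The string $abc$ has two parses, a left-branching one through $X$ and a right-branching one through $Y$. The nonterminal $Y$ has more unwanted rules than $X$, but all of them disappear under renormalization if $D$ fails to terminate.

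**Proposition 2** *Let the corpus consist of $n$ copies of $abc$. The posterior probability that a given copy is left-branching is $1-O(1/n)$ under the sink-element and only-tight approaches, and $O(n^{-1/5})$ under renormalization.*

**Proof:** Put $s=\theta_{S\to XC}$, $x=\theta_{X\to AB}$, $y=\theta_{Y\to BC}$ and $h=\theta_{D\to d}$. These are independent, with $s$ and $h$ uniform, $x\sim\mathrm{Beta}(1,2)$ and $y\sim\mathrm{Beta}(1,3)$.

Under the sink-element approach, the parses with exactly $j$ right-branching copies have total weight
$$\frac1{n+1}\cdot\frac{2}{(n-j+1)(n-j+2)}\cdot\frac{6}{(j+1)(j+2)(j+3)} .$$
The term $j=0$ has order $n^{-3}$. The sum of $j$ times these weights is $O(n^{-3})$, as one sees by splitting it at $n/2$. Hence $j$ has bounded posterior mean, and the claim follows by symmetry among the copies. The only-tight case follows from Proposition 1.

For renormalization, $Z_D=\min\{1,h/(1-h)\}$ lies in $[h,2h]$, and $y\le Z_S\le1$. The string $abc$ has probability $1-\Delta/Z_S$, where
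$$\Delta=s(1-x)+(1-s)(1-y)Z_D .$$
On the set where $s,h\le1/n$ and $y\ge1/2$, this probability is at least $1-6/n$. Thus $\mathrm P_{\rm ren}(\mathbf w)\ge cn^{-2}$ for large $n$.

The left-branching parse has probability $sx/Z_S\le\min\{1,s/y\}\le(s/y)^{1/2}$. The joint probability of $\mathbf w$ and a left-branching first copy is therefore at most
$$\mathrm E\Bigl[(s/y)^{1/2}\,e^{-(n-1)s(1-x)}\,e^{-(n-1)(1-s)(1-y)h}\Bigr].$$
Apply $e^{-u}\le C u^{-7/5}$ to the first exponential and $e^{-u}\le Cu^{-4/5}$ to the second. This gives
$$O(n^{-11/5})\;\mathrm E\bigl[s^{-9/10}(1-s)^{-4/5}\bigr]\,\mathrm E\bigl[(1-x)^{-7/5}\bigr]\,\mathrm E\bigl[y^{-1/2}(1-y)^{-4/5}\bigr]\,\mathrm E\bigl[h^{-4/5}\bigr].$$
All four expectations are finite, and division by $cn^{-2}$ completes the proof. ■

## 6 Complete grammars

The grammar of §5 was built for the purpose. From now on $G$ is the usual starting point of grammar induction, the *complete grammar* containing every rule $A\to BC$ and $A\to a$. The prior is symmetric with an arbitrary parameter $\alpha>0$, and we put $\bar\alpha=\max\{1,\alpha\}$.

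The $n$ sentences are drawn independently from a *source*. This is a subcritical PCFG $\theta^\circ$ over a set $K\subset V$ of $k<N$ nonterminals containing $S$. Its rule probabilities may be zero. We call the nonterminals outside $K$ *spare*. We write $p(\mathbf w)$ for the probability of a corpus under the source, and $|\mathbf w|$ for its number of words. All limits are taken as $n\to\infty$ with $N$ fixed.

### 6.1 Three elementary estimates

**Lemma 1** *Let $(x_0,\dots,x_d)$ be Dirichlet with parameters $(a_0,\dots,a_d)$.*

*(a) Fix $\xi_1,\dots,\xi_d\ge0$ and $\delta>0$. There is a $c>0$ such that, whenever $\epsilon_i>0$ and $\sum_{i\ge1}(\xi_i+\epsilon_i)\le1-\delta$,*
$$\Pr(\xi_i\le x_i\le\xi_i+\epsilon_i\text{ for all }i\ge1)\ge c\prod_{\xi_i>0}\epsilon_i\prod_{\xi_i=0}\epsilon_i^{a_i}.$$

*(b) Fix a probability vector $(\xi_0,\dots,\xi_d)$, and suppose that $a_i=\alpha$ whenever $\xi_i=0$. Then $\Pr(x\ge(1-1/n)\xi)\ge cn^{-\bar\alpha(d+1)}$.*

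**Proof:** For (a), integrate the density over the box. The factor $x_0^{a_0-1}$ and the factors with $\xi_i>0$ are bounded below there. For (b), renumber so that $\xi_0>0$, and apply (a) with $\epsilon_i=\xi_0/(dn)$ for $n\ge2$. ■

**Lemma 2** *If $g(\theta)=\prod_r\theta_r^{e_r}$ with $0\le e_r\le1/L$, then $\int e^{-xg(\theta)}\,\Pi(d\theta)=O(x^{-s})$ for every $0<s<\alpha L$.*

**Proof:** We have $e^{-xg}\le C(xg)^{-s}$, and $g^{-s}$ is integrable because $se_r<\alpha$ for all $r$. ■

The next lemma is a standard step in posterior asymptotics, going back to Schwartz (1965).

**Lemma 3** *Let $\mathrm P$ be one of the three marginal likelihoods. Suppose that $\mathrm P(\mathbf w)\ge cn^{-\lambda}p(\mathbf w)$ with probability tending to 1. If $\mathcal E_n$ is a set of treebanks with $\mathrm P(\mathcal E_n)=o(n^{-\lambda})$, then $\mathrm P(\mathcal E_n\mid\mathbf w)\to0$ in probability.*

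**Proof:** The variable $W=\mathrm P(\mathcal E_n,\mathbf w)/p(\mathbf w)$ has mean at most $\mathrm P(\mathcal E_n)$. With probability tending to 1, we have $\mathrm P(\mathcal E_n\mid\mathbf w)\le n^\lambda W/c$. Now apply Markov's inequality. ■

### 6.2 Emptying and duplicating nonterminals

The sink-element learner can imitate the source by avoiding the spare nonterminals, or by making them copies of those in $K$. Call the source *dense* if all $k^3$ of its binary rules have positive probability.

**Lemma 4** *For all corpora,*
$$\mathrm P_{\rm sink}(\mathbf w)\ge c\,n^{-\lambda}(1-1/n)^{2|\mathbf w|}\,p(\mathbf w)$$
*with $\lambda=\bar\alpha k(N^2+|T|)$. If the source is dense, this also holds with $\lambda=\bar\alpha N(k^2+|T|)$.*

**Proof:** A parse of $\mathbf w$ has fewer than $2|\mathbf w|$ rule applications. For the first claim, extend $\theta^\circ$ by zero and restrict the integral to the set where $\theta_r\ge(1-1/n)\theta_r^\circ$ for all rules expanding $K$. Then apply Lemma 1(b) to these $k$ nonterminals.

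For the second claim, fix a map $\pi:V\to K$ that is the identity on $K$. Group the rules of each $A\in V$ into $k^2+|T|$ classes according to their images under $\pi$. Require each class to have probability at least $1-1/n$ times the source probability of its image. The class probabilities are Dirichlet, and a class with target zero is a single lexical rule. By Lemma 1(b), the requirement has prior probability at least $cn^{-\lambda}$.

Under this requirement, let $t$ be a source tree with $i$ rule applications and root $\pi(A)$. By induction on $t$, the trees with root $A$ and image $t$ have total weight at least $(1-1/n)^i\mu_{\theta^\circ}(t)$. Summing over the source parses of $\mathbf w$ gives the claim. ■

### 6.3 Switching nonterminals off by non-termination

Renormalization offers a third way to imitate the source. We make each spare nonterminal terminate with probability $O(n^{-1/2})$. Rules with two spare children then contribute only $O(1/n)$, even though their probabilities are not small. For large $N$, most rules are of this kind.

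**Lemma 5** *For every source, all large $n$ and all corpora, $\mathrm P_{\rm ren}(\mathbf w)\ge c\,n^{-\lambda_*}p(\mathbf w)$, where*
$$\lambda_*=\frac\alpha2(N-k)(3k^2+|T|)+\bar\alpha k(k^2+|T|).$$

**Proof:** Choose $v>0$, indexed by $K$, with $M(\theta^\circ)v=v-\mathbf 1$. Then
$$F_{\theta^\circ}(\mathbf 1+\tau v)=\mathbf 1+\tau v-\tau\mathbf 1+O(\tau^2). \tag{3}$$
Fix $\tau>0$ so small that $y=\mathbf 1+\tau v$ satisfies $F_{\theta^\circ}(y)<y$. Call a rule *inner* if it mentions no spare nonterminal, and for inner rules put
$$\xi_{A\to\beta}=\theta^\circ_{A\to\beta}\,y^\beta/y_A .$$
For each $A\in K$ these numbers sum to less than 1. Along a source tree with root $S$ the factors $y$ telescope, so $\mu_\xi(t)=\mu_{\theta^\circ}(t)/y_S$.

Let $\epsilon=n^{-1/2}$, and let $\Omega$ be the set of $\theta$ such that:

- $\xi_r\le\theta_r\le\xi_r+\epsilon^2$ for each inner rule;
- $\theta_r\le\epsilon$ for each of the $2k^2(N-k)$ rules with parent in $K$ and exactly one spare child;
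- $\theta_r\le\epsilon$ for each of the $(N-k)(k^2+|T|)$ rules with a spare parent and no spare child;
- for each spare parent, the rules with exactly one spare child have total probability at most $1/2$.

Apply Lemma 1(a) to each nonterminal, taking $x_0$ to be the total probability of its rules with two spare children. The total in the last condition is treated as a single coordinate. This gives $\Pi(\Omega)\ge cn^{-\lambda_*}$.

We now bound $Z$ on $\Omega$. Let $b=4(k^2+|T|)$, and define
$$z_D=b\epsilon\quad(D\notin K),\qquad z_A=(1+C\epsilon^2v_A)/y_A\quad(A\in K),$$
with $C$ to be chosen. Since $y>\mathbf 1$, we have $z\le\mathbf 1$ for large $n$. For spare $D$, once $b\epsilon\le1/4$,
$$F_\theta(z)_D\le(k^2+|T|)\epsilon+\tfrac12b\epsilon+b^2\epsilon^2\le z_D .$$
For $A\in K$, put $C'=k^2+|T|+2k(N-k)b+b^2$. By (3),
$$F_\theta(z)_A\le\frac{F_{\theta^\circ}(\mathbf 1+C\epsilon^2v)_A}{y_A}+C'\epsilon^2
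=z_A-\Bigl(\frac C{y_A}-C'\Bigr)\epsilon^2+O(\epsilon^4).$$
Choose $C>C'\max_Ay_A$. Then $F_\theta(z)\le z$ for large $n$, and (1) gives $Z_S\le z_S$. Hence, on $\Omega$, every source tree satisfies
$$\frac{\mu_\theta(t)}{Z_S}\ge\frac{\mu_\xi(t)}{z_S}=\frac{\mu_{\theta^\circ}(t)}{1+Cv_S/n}.$$
Multiplying over the $n$ trees and summing over parses yields $\mathrm P_{\rm ren}(\mathbf w)\ge e^{-Cv_S}\,\Pi(\Omega)\,p(\mathbf w)$. ■

## 7 The cost of spare nonterminals

The *regret* of an approach is
$$\mathcal R(n)=\mathrm E\log\frac{p(\mathbf w)}{\mathrm P(\mathbf w)} .$$
It is the expected excess log loss from predicting the $n$ sentences one after another.

Call a string $u=u_1\cdots u_\ell$ *forbidden* if each $u_i$ occurs in some sentence of the source, but $u$ is a substring of no such sentence. Necessarily $\ell\ge2$. A single pair of words that can never be adjacent is enough to give a forbidden string.

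**Proposition 3** *Suppose that the source has a forbidden string of length $\ell$. Under the sink-element and only-tight approaches,*
$$\frac{\alpha N^2}{\ell+1}-o(1)\le\frac{\mathcal R(n)}{\log n}\le\bar\alpha k(N^2+|T|)+o(1).$$
*Under renormalization,*
$$\frac{\alpha N}{\ell}-o(1)\le\frac{\mathcal R(n)}{\log n}\le\lambda_*+o(1).$$
*Thus the coefficient has order $N^2$ in the first two cases and order $N$ in the third.*

**Proof:** By Proposition 1, the only-tight and sink-element regrets differ by $O(1)$. The upper bounds follow from Lemmas 4 and 5, since $\mathrm E|\mathbf w|=O(n)$.

For the lower bounds, fix for each $i$ a source sentence $w^{(i)}$ containing $u_i$. Let $E_n$ be the set of corpora in which no sentence contains $u$, and each $w^{(i)}$ occurs at least $np(w^{(i)})/2$ times. Then $p(E_n)\to1$, and the log-sum inequality gives
$$\mathcal R(n)\ge p(E_n)\log\frac1{\mathrm P(E_n)}-\log2 . \tag{4}$$
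It remains to bound $\mathrm P(E_n)$.

*Sink element.* The sentence $w^{(i)}$ has finitely many parses, and each uses a rule $B\to u_i$. So there is an $\eta>0$ such that, if $\max_B\theta_{B\to u_i}<\eta$, then $w^{(i)}$ has probability at most $p(w^{(i)})/4$. If this happens for some $i$, Hoeffding's inequality bounds the probability of $E_n$ given $\theta$ by $e^{-cn}$.

For any other $\theta$, there are $B_1,\dots,B_\ell$ with $\theta_{B_i\to u_i}\ge\eta$. For arbitrary $D_0,\dots,D_{\ell+1}\in V$, consider a derivation that begins with
$$S\to D_0D_1,\qquad D_i\to B_iD_{i+1},\qquad B_i\to u_i\qquad(1\le i\le\ell).$$
It either fails to terminate or yields a sentence containing $u$, and $E_n$ excludes both outcomes. Their combined probability is at least
$$\eta^\ell\,\theta_{S\to D_0D_1}\prod_{i=1}^\ell\theta_{D_i\to B_iD_{i+1}} .$$
This holds for every choice of the $D_i$, so we may take the geometric mean over all choices. Each of the $\ell+1$ factors ranges uniformly over $N^2$ rules. The mean is therefore $\eta^\ell g(\theta)$, where $g$ is a monomial with exponents at most $(\ell+1)/N^2$.

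Given $\theta$, the probability of $E_n$ is then at most $\exp(-n\eta^\ell g(\theta))$. Sum over the finitely many choices of $B_1,\dots,B_\ell$ and apply Lemma 2. We obtain $\mathrm P_{\rm sink}(E_n)=O(n^{-s})$ for all $s<\alpha N^2/(\ell+1)$.

*Renormalization.* Since $Z_S\le1$, the sentence $u$ has probability at least $\mu_\theta(t)$ for each of its parses $t$. Fix a bracketing and take the geometric mean over all labelings of its non-root nodes. In the resulting monomial, lexical rules have exponents at most $\ell/N$, and binary rules have exponents at most $(\ell-1)/N^2$. Lemma 2 gives $\mathrm P_{\rm ren}(E_n)=O(n^{-s})$ for all $s<\alpha N/\ell$.

Substituting these bounds into (4) completes the proof. ■

## 8 The number of nonterminals in the parses

We now show that the parses themselves can differ on the complete grammar. Fix $0<\gamma<1$, and call a nonterminal *frequent* in a treebank of $n$ trees if it labels at least $n^\gamma$ nodes. The nonterminals that are not frequent together label a vanishing fraction of the nodes.

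### 8.1 The sink-element and only-tight approaches

**Proposition 4** *Suppose that the source is dense and*
$$N>\frac{4\bar\alpha(k^2+|T|)}{(1-\gamma)\alpha}.$$
*Under the sink-element and only-tight approaches, the posterior probability that all $N$ nonterminals are frequent tends to 1 in probability.*

**Proof:** By Proposition 1 it suffices to treat the sink-element approach. Draw $\theta$ from the prior, and give each $A$ an infinite list of independent draws from its rule distribution. Generate the $n$ derivations breadth first, using the next entry of $A$'s list whenever an $A$-node is expanded. After $\theta$ is integrated out, the lists of different nonterminals are still independent.

For a nonempty $\mathcal D\subseteq V$ and $0<b<a\le1$, let $H(A,\mathcal D,a,b)$ be the following event: among the first $\lceil n^a\rceil$ entries of $A$'s list, fewer than $Nn^b$ have a left child in $\mathcal D$.

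The total probability of the rules of $A$ with left child in $\mathcal D$ is a Beta variable with first parameter $\alpha N|\mathcal D|$. It is below $2Nn^{b-a}$ with probability $O(n^{-(a-b)\alpha N|\mathcal D|})$. Otherwise, the Chernoff bound makes the probability of $H$ at most $\exp(-Nn^b/4)$. Hence
$$\Pr H(A,\mathcal D,a,b)=O\bigl(n^{-(a-b)\alpha N|\mathcal D|}\bigr). \tag{5}$$

Suppose that all the derivations terminate and some $D$ is not frequent. Put $\gamma'=(1+\gamma)/2$, and let $\mathcal A$ be the set of nonterminals labeling at least $n^{\gamma'}$ nodes.

- If $|\mathcal A|\ge N/2$, then $H(A,\{D\},\gamma',\gamma)$ holds for every $A\in\mathcal A$.
- If $|\mathcal A|<N/2$, then $H(S,V\setminus\mathcal A,1,\gamma')$ holds.

Use (5), independence, and a union bound over $D$ and $\mathcal A$. The treebanks in which some nonterminal is not frequent then have total $\mathrm P_{\rm sink}$-probability $O(n^{-(1-\gamma)\alpha N^2/4})$.

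By hypothesis, $(1-\gamma)\alpha N^2/4>\bar\alpha N(k^2+|T|)$. Also, $|\mathbf w|/n$ converges to a finite limit in probability. The second part of Lemma 4 and Lemma 3 now give the result. ■

### 8.2 The renormalization approach

Let $T_1$ be the set of terminals that occur in sentences of the source, and let $T_0=T\setminus T_1$.

**Proposition 5** *Suppose that*
$$|T|\ge2|T_1|+5(k+1)^2\qquad\text{and}\qquad\frac{|T|+3k^2}{|T|+3(k+1)^2}<\gamma<1 .$$
*For every sufficiently large $N$, the renormalized posterior probability that at most $k$ nonterminals are frequent tends to 1 in probability.*

**Proof:** Put $j=k+1$ and $N'=N-j$, and assume $N'\ge|T|$. Fix a set $\mathcal A$ of $j$ nonterminals. Let $\mathcal E_n$ be the set of treebanks that contain no terminal from $T_0$ and in which every member of $\mathcal A$ is frequent. Every parse of a source corpus with more than $k$ frequent nonterminals lies in one of these finitely many sets. By Lemmas 3 and 5, it suffices to show that $\mathrm P_{\rm ren}(\mathcal E_n)=o(n^{-\lambda_*})$.

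Given $\theta$, the trees are generated by the tight grammar $\theta^*$. A *fragment* at $A\in\mathcal A$ consists of a rule for $A$, together with a rule for each child whose label is in $V\setminus\mathcal A$. Let $q(\theta)$ be the largest $\theta^*$-probability of a fragment containing a terminal from $T_0$, and let $A_0$ be the root of such a fragment.

Generate the treebank so that, whenever a node labeled in $\mathcal A$ is expanded, its whole fragment is drawn at once. Each expansion of $A_0$ then produces a terminal from $T_0$ with probability at least $q$, conditionally on the past. On $\mathcal E_n$, the first $\lceil n^\gamma\rceil$ such expansions all take place and none does so. Therefore
$$\mathrm P_{\rm ren}(\mathcal E_n)\le\int e^{-n^\gamma q(\theta)}\,\Pi(d\theta). \tag{6}$$

We bound $q$ from below by a monomial. Let $A,B,C$ range over $\mathcal A$, let $D,D'$ range over $V\setminus\mathcal A$, and let $a\in T_1$ and $b\in T_0$. By (2), $q$ is at least each of
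$$\theta_{A\to BD}\,\theta_{D\to b}\frac{Z_B}{Z_A},\qquad
\theta_{A\to DB}\,\theta_{D\to b}\frac{Z_B}{Z_A},\qquad
\theta_{A\to DD'}\,\theta_{D\to b}\,\theta_{D'\to\beta}\frac{Z^\beta}{Z_A}. \tag{7}$$
Let $\zeta\le1$ be the geometric mean of the $Z_A$ over $A\in\mathcal A$. Define $g_0,\dots,g_4$ as the geometric means of $\theta_r$ over five disjoint families of rules:

| Mean | Rules | Number of rules |
|---|---|---|
| $g_0$ | $D\to b$ | $\lvert T_0\rvert N'$ |
| $g_1$ | $D\to a$ | $\lvert T_1\rvert N'$ |
| $g_2$ | $D\to BC$ | $j^2N'$ |
| $g_3$ | $A\to BD$ and $A\to DB$ | $2j^2N'$ |
| $g_4$ | $A\to DD'$ | $jN'^2$ |

Take the geometric mean of the first two expressions in (7) over all their indices. Do the same for the third expression, with $\beta$ ranging in turn over $T_0$, $T_1$ and $\mathcal A\times\mathcal A$. This gives
$$q\ge g_3g_0,\qquad q\ge g_4g_0^2/\zeta,\qquad q\ge g_4g_0g_1/\zeta,\qquad q\ge g_4g_0g_2\,\zeta .$$
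Raise these four inequalities to the respective powers
$$2j^2,\qquad \tfrac12\bigl(|T_0|-|T_1|-3j^2\bigr),\qquad |T_1|,\qquad j^2 .$$
The powers are positive, and their sum is $L=(|T|+3j^2)/2$. Multiplying, we obtain
$$q^L\ge g_0^{|T_0|}\,g_1^{|T_1|}\,g_2^{j^2}\,g_3^{2j^2}\,g_4^{(|T|-j^2)/2}\,\zeta^{(5j^2-|T|)/2}.$$
The last factor is at least 1, because $|T|\ge5j^2$. In the remaining product, every rule in the first four families has exponent exactly $1/N'$. Every rule in the fifth has exponent at most $1/N'$, because $N'\ge|T|$.

Thus $q$ is at least a monomial with exponents at most $1/(LN')$. By (6) and Lemma 2, $\mathrm P_{\rm ren}(\mathcal E_n)=O(n^{-s})$ for every
$$s<\frac{\gamma\alpha}{2}\,(N-k-1)\bigl(|T|+3(k+1)^2\bigr).$$
Both this bound and $\lambda_*$ are affine in $N$, and the hypothesis on $\gamma$ says that this bound has the larger slope. It therefore exceeds $\lambda_*$ for all large $N$. ■

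**Corollary 1** *Suppose that the source is dense and $|T|\ge2|T_1|+5(k+1)^2$. For every $\alpha>0$ and all sufficiently large $N$, the total variation distance between the renormalized posterior over parses and either of the other two tends to 1 in probability.*

**Proof:** Choose $\gamma$ as in Proposition 5. The events in Propositions 4 and 5 are disjoint. ■

For example, let the source be $S\to S\,S\mid a$ with $0<\theta^\circ_{S\to SS}<1/2$, and give the learner 22 terminals and sufficiently many nonterminals. Under renormalization, all but a vanishing fraction of the nonterminal nodes are labeled $S$. Under the other two approaches, every available nonterminal is frequent.

## 9 Conclusion

The three treatments of non-tightness fall into two groups. Conditioning on tightness changes the posterior over parses by a bounded factor, for every grammar, Dirichlet prior and corpus. To that extent the expectation of Cohen and Johnson is correct. Renormalization lets non-termination act as a pruning device. It can reverse the limiting bracketing, reduce the cost of spare nonterminals from quadratic to linear, and remove nonterminals that the other approaches keep.

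These results are asymptotic statements about exact posteriors. We have not estimated the corpus size at which the differences appear, or the time a sampler needs to reach the grammars of Lemma 5. There is therefore no conflict with Cohen and Johnson's experiments. The proof of Proposition 5 relies on terminals that the source never produces, and we leave open whether that hypothesis can be dropped when $\alpha$ is small.
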